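# Minimax Policy for Episodic MDPs with Nearly No Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization over $K$ episodes of a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. The minimax rate $\sqrt{H^3SAK}$ has so far been attained either up to logarithmic factors or only after about $H^3S^3A$ episodes. We give an efficient algorithm that attains it up to a universal constant once $K\ge SAH\ln^4(eSAH)$. Below $SAH$ episodes, every algorithm has linear worst-case regret. The same algorithm has logarithm-free optimal dependence on an unknown variance parameter and on heavy-tailed reward noise, and its regret on each fixed MDP is polylogarithmic in $K$.

## I. Introduction

An agent that learns by acting pays for what it learns, since every trial of a poor action costs reward. Finite episodic MDPs are the basic model of this cost when actions also change the state. The agent plays $K$ episodes of $H$ steps in an unknown MDP whose transitions may depend on the step. Its *regret* is the reward it loses relative to an optimal policy.

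The *minimax regret* is the smallest expected regret that one algorithm can guarantee on every MDP. For rewards in $[0,1]$, it is at least of order $\min\{HK,\sqrt{H^3SAK}\}$ [1]. An upper bound can miss this benchmark in two ways. It can carry logarithmic factors, or it can match only after a *burn-in* much longer than $SAH$ episodes.

Azar et al. [2] first matched the benchmark up to logarithmic factors, after a polynomial burn-in. Zhang et al. [3] removed the burn-in. Their bound is $O\big(\sqrt{H^3SAK\log^5(SAHK/\delta)}\big)$ with probability $1-\delta$, for every $K$.

For bandits, the logarithmic factor was removed by the MOSS algorithm of Audibert and Bubeck [4]. For MDPs, Lee and Oh [5] reduced it, and Zamir et al. [6] recently proved the expected regret bound $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$. This is optimal once $K$ exceeds $H^3S^3A\log^4K$, so the polynomial burn-in returns. Logarithmic factors cannot always be removed: Chen [7] shows that a slowly growing factor is necessary in the time-homogeneous, horizon-free model.

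Two refinements of the problem are also understood only up to logarithmic factors. The first is adaptation to an unknown variance [3], [8], [9]. The second is heavy-tailed rewards, with a moment of order $p\in(1,2]$. For heavy-tailed bandits, Bubeck et al. [10] found the rate up to a logarithm, and Wei and Srivastava [11] removed the logarithm. The bounds for heavy-tailed MDPs that we know of [12]–[14] all lose at least such a factor.

In this paper, we remove the logarithmic factors and the polynomial burn-in together. Our algorithm, Priced MOSS-VI, has expected regret at most a universal constant times
$$
\sqrt{v\,SAHK}+uH(SA)^{1-1/p}K^{1/p}+H^2SA\,\Lambda,\qquad \Lambda:=\ln(2K)\ln\Big(2+\frac K{SA}\Big). \tag{1}
$$
Here $v\le H^2$ is an unknown variance parameter and $u$ is the scale of the reward noise. The same expression without $\Lambda$, capped at $HK$, is a lower bound. For bounded rewards, (1) improves the additive term of [6] by a factor $HS$ and its burn-in by a factor $H^2S^2$. It determines the minimax regret up to a constant for all $K$ outside the window $SAH<K<SAH\ln^4(eSAH)$. We do not close this window, where a gap of $O(\ln(eSAH))$ remains.

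We use the saturated mean of [11], a variance-dependent MOSS confidence level as in [6], monotone backups as in [15], and the batching and profile counting of [3]. Three further steps give the result:

- Underestimation is controlled by one lower envelope that does not depend on the visit counts.
- Profile counting is used only for error terms of small total size, so its logarithms stay out of the leading terms.
- The exploration budget is chosen by charging a price for it. This adapts to $v$ and resembles the span penalty in [16].

Section II states the problem and the lower bound. Section III presents the algorithm, Section IV analyzes it, and Section V concludes.

## II. Background & Problem Description

### A. Episodic MDP Problem

Write $x=(h,s,a)$ for a step–state–action triple, and let $M=SAH$ be the number of triples. Each visit to $x$ returns an independent draw of a reward and a next state. The reward has mean $r_x$ and the next state has law $P_x$.

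In episode $k$, the agent sees an initial state $s_1^k$, selects a policy $\pi^k$, and visits the triples $x_h^k=(h,s_h^k,a_h^k)$ for $h=1,\dots,H$. The initial states are fixed before learning starts. By conditioning, this includes i.i.d. initial states. Let $V_h^\pi$ be the value function of $\pi$, and let $V_h^*$ be that of a deterministic optimal policy $\pi^*$. All value functions vanish at step $H+1$. The expected regret is
$$
R_K=\mathbb E\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).
$$

For a function $f$ on states, $Pf$ and $\operatorname{Var}(P,f)$ are its mean and variance under $P$. We write $z_+=\max\{z,0\}$. The positive constants $c,C$ are universal, $C_p$ depends only on $p$, and all three may change from line to line.

### B. Problem Description: Heavy Tails and Unknown Variance

**Assumption 1.** For some $p\in(1,2]$ and $u\ge0$, the reward $X$ at every triple $x$ satisfies $r_x\in[0,1]$ and $\mathbb E|X-r_x|^p\le u^p$.

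**Assumption 2.** The agent is given $S,A,H,K,p$ and $u$.

Let $q=p/(p-1)\ge2$. Deterministic rewards correspond to $u=0$, and rewards in $[0,1]$ to $p=2$ and $u=1/2$. The variance parameter, which is not given to the agent, is
$$
v=\max_{\pi,\,s}\ \mathbb E^\pi\Big[\sum_{h=1}^H\sigma_{x_h}^2\ \Big|\ s_1=s\Big],\qquad \sigma_x^2=\operatorname{Var}(P_x,V_{h+1}^*).
$$
Since $0\le P_xV^*_{h+1}\le V_h^*(s)\le H$, we have
$$
\sigma_x^2\le P_x\big[(V_{h+1}^*)^2\big]-V_h^*(s)^2+2H\big(V_h^*(s)-P_xV_{h+1}^*\big).
$$
Both differences telescope in expectation, so $v\le\max_s\{2HV_1^*(s)-V_1^*(s)^2\}\le H^2$.

### C. A Lower Bound for the Minimax Regret

The following bound combines known constructions [1], [10], [12]; see also the variance-dependent lower bounds in [3], [9]. We include a proof for our exact model.

**Theorem 1.** Let $S\ge3$, $A\ge2$, $H\ge4$ and $0\le\bar v\le H^2$. For every algorithm, there are initial states and an MDP satisfying Assumption 1 and $v\le\bar v$ on which
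$$
R_K\ge c\min\Big\{HK,\ \sqrt{\bar vMK}+uH(SA)^{1/q}K^{1/p}+HM\Big\}.
$$

*Proof.* Take $S-2$ waiting states and two absorbing states, called good and bad. The initial state cycles through the waiting states. At steps $h\le\lfloor H/2\rfloor$, action 1 stays in the waiting state, and every other action moves to the good or the bad state. At later steps all actions stay put. The only rewards are deterministic ones paid in the good state after step $\lfloor H/2\rfloor$, with total $\gamma\le H/2$. Each waiting state is thus a Bernoulli bandit, scaled by $\gamma$, with $N=(A-1)\lfloor H/2\rfloor\ge\max\{2,AH/6\}$ arms. Moreover, $v\le\gamma^2/4$.

First take $\gamma=H/2$. In each waiting state, let one uniformly random arm always succeed and let the others always fail, so that $v=0$. In each of the first $\lfloor N/2\rfloor$ episodes from a given state, the agent fails with probability at least $1/2$. This gives $R_K\ge cH\min\{K,M\}$. We may therefore assume $K\ge M$.

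For $n\ge N\ge2$, there is a prior on $N$-armed Bernoulli bandits under which every algorithm has expected regret at least $c\sqrt{Nn}$ in $n$ rounds [17, proof of Theorem 5.1]. Use it independently in each waiting state, with $n=\lfloor K/(S-2)\rfloor$ and $\gamma=\sqrt{\bar v}/2$. This gives $R_K\ge c\sqrt{\bar vMK}$.

For the remaining term, let the state never change within an episode, and let the initial state cycle through all $S$ states. Then $v=0$, and each $(h,s)$ is visited at most $2K/S$ times. Put $\lambda=SA/(8K)$ and $\gamma=\min\{u(2\lambda)^{-1/p},1/\lambda\}$. At each $(h,s)$, one uniformly random hidden action pays $\gamma$ with probability $\lambda$. All other rewards are zero, and Assumption 1 holds.

Until the hidden action at $(h,s)$ first pays, the run coincides with one in which it never pays. In that run, the agent's choices are independent of which action is hidden. Hence the probability that it ever pays is at most $\lambda\cdot2K/(SA)=1/4$, and each visit selects it with probability at most $1/A+1/4\le3/4$. Thus
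$$
R_K\ge HK\gamma\lambda/4\ge c\min\{HK,\ uH(SA)^{1/q}K^{1/p}\}.
$$
The largest of the three bounds gives the claim. ∎

## III. A Minimax Policy

If $K<M$, then $R_K\le HM$ and our upper bounds hold trivially. From now on, assume $K\ge M$ and set
$$
n_0=\frac K{SA},\qquad L=\log_2(1+n_0),\qquad \kappa=2\ln(2K),\qquad \theta_0=\frac1{72H}.
$$
Note that $Mn_0=HK$, that $n_0,L,\kappa\ge1$, and that $L\kappa\le C\Lambda$.

### A. Priced MOSS-VI

The observations at each triple are split into consecutive batches of sizes $1,2,4,\dots$. Let $\mathcal N$ be the set of powers of two in $[1,K]$. Sums and maxima over $n$ run over $\mathcal N$. Let $n_x(k)$ be the size of the last batch completed at $x$ before episode $k$, or $0$ if there is none. Only this batch is used. It yields a reward index $g_{x,n}$ and a transition index $G^\beta_{x,n}$, which are defined in the next subsection.

The parameter $\beta$ is an exploration budget per triple. It ranges over
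$$
\mathcal B=\{64H\cdot2^i:\ i=0,1,\dots,\lceil\log_2K\rceil\}.
$$
For every $\beta\in\mathcal B$, the algorithm computes backwards in $h$
$$
Q^{k,\beta}(x)=\min\Big\{H,\ \big(g_{x,n}+G_{x,n}^\beta(V_{h+1}^{k,\beta})\big)_+\Big\},\qquad V_h^{k,\beta}(s)=\max_aQ^{k,\beta}(h,s,a), \tag{2}
$$
where $n=n_x(k)$. If $n=0$, it sets $Q^{k,\beta}(x)=H$. It then selects
$$
\beta_k\in\arg\max_{\beta\in\mathcal B}\Big\{V_1^{k,\beta}(s_1^k)-\frac{M\beta}K\Big\} \tag{3}
$$
and plays the greedy policy $\pi^k$ of $Q^{k,\beta_k}$. We abbreviate $V^k=V^{k,\beta_k}$.

We will repeatedly use two counting facts.

- A triple is visited at most once with $n_x(k)=0$, and at most $2n$ times with $n_x(k)=n\ge1$.
- A triple with $N$ visits completes at most $\log_2(1+N)$ batches. There are $Mn_0$ visits in all, so by concavity at most $ML$ batches are completed.

For the analysis, we draw all batches in advance, independently, and let the agent read their entries in order. This does not change the law of the interaction.

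### B. Reward and Transition Indices

The reward index is a variant of the saturated mean index of [11]. Define
$$
\phi(n)=\frac{1+2|\ln(n/n_0)|}n,\qquad c_n=u\,\phi(n)^{1/q}+\phi(n),\qquad B_n=1+u\,\phi(n)^{-1/p}.
$$
Note that $1\le n\phi(n)\le\kappa$. Let $\hat r_{x,n}$ be the average of the rewards in the batch after each is clipped to $[-B_n,B_n]$. Put
$$
g_{x,n}=\hat r_{x,n}+3c_n,\qquad \zeta_{x,n}=\big(|\hat r_{x,n}-r_x|-3c_n\big)_+,
$$
so that $-\zeta_{x,n}\le g_{x,n}-r_x\le6c_n+\zeta_{x,n}$. For $\delta\ge0$, let
$$
\chi(\delta)=\max_x\sum_n(n_0+n)\,\mathbb E(\zeta_{x,n}-\delta)_+ .
$$

**Lemma 2 (Error of the reward index).** We have $\chi(0)\le C(un_0^{1/p}+1)$, and $\chi(\delta)\le C_p(1+u^q\delta^{1-q})$ for $\delta>0$.

*Proof.* If $u=0$, then $\zeta_{x,n}=0$. Otherwise, write $\phi=\phi(n)$ and $m=u\phi^{-1/p}$, and let $Y$ be a clipped reward minus $r_x$. Then $|Y|\le\min\{|X-r_x|,m+2\}$, and clipping occurs only if $|X-r_x|>m$. Therefore both $|\mathbb EY|$ and $\mathbb EY^2/(m+2)$ are at most $u^pm^{1-p}=u\phi^{1/q}$.

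Since $e^z\le1+z+z^2$ for $|z|\le1$, Chernoff's method with parameter $1/(m+2)$ gives
$$
\mathbb P\big(|\hat r_{x,n}-r_x|>2u\phi^{1/q}+(m+2)z/n\big)\le2e^{-z}.
$$
Take $z=(1+t)n\phi$ with $t\ge0$, and use $(m+2)\phi=u\phi^{1/q}+2\phi$. This gives $\mathbb P(\zeta_{x,n}>2tc_n)\le2e^{-n\phi-t}$. Integrating,
$$
\mathbb E(\zeta_{x,n}-\delta)_+\le4c_n\,e^{-\delta/(2c_n)}e^{-n\phi}. \tag{4}
$$
With $y=n/n_0$, we have $e^{-n\phi}\le\min\{y,1/y\}^2$ and $n_0\phi=(1+2|\ln y|)/y$. Since $y$ runs over a geometric grid,
$$
\sum_n(1+y)(1+n_0\phi)e^{-n\phi}\le C. \tag{5}
$$
The first claim follows from (4), (5) and $n_0c_n\le(un_0^{1/p}+1)(1+n_0\phi)$.

For the second claim, either $c_n\le2\phi$ or $c_n\le2u\phi^{1/q}$. In the latter case, use $e^{-z}\le C_pz^{1-q}$. In both cases, $c_ne^{-\delta/(2c_n)}\le C_p(1+u^q\delta^{1-q})\phi$, and (4) and (5) apply again. ∎

Let $\hat P_{x,n}$ be the empirical law of the next states in the batch. The transition index is
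$$
G_{x,n}^\beta(f)=\hat P_{x,n}f+\min_{0<\theta\le\theta_0}\Big\{2\theta\operatorname{Var}(\hat P_{x,n},f)+\frac{2\ln(e+\theta\beta)}{\theta n}\Big\}+\frac{2H\kappa}n. \tag{6}
$$
The minimization is one-dimensional and convex. Planning thus takes $O(\log K)$ backward inductions, which need to be repeated only when a batch is completed.

**Lemma 3 (Properties of the transition index).**

(i) On $[-H,H]^S$, the map $G^\beta_{x,n}$ is nondecreasing in each coordinate and commutes with adding a constant.

For a fixed $f\in[0,H]^S$ with $\sigma^2=\operatorname{Var}(P_x,f)$, we also have:

(ii) $\mathbb E\max_n\big(P_xf-G_{x,n}^\beta(f)\big)_+\le7\sigma^2/\beta+H/K$.

(iii) $\sum_n\mathbb E\big(n(\hat P_{x,n}-P_x)f-2\theta n\sigma^2\big)_+\le C/\theta$ for $0<\theta\le1/H$.

*Proof.* (i) The derivative of $\hat Pf+2\theta\operatorname{Var}(\hat P,f)$ in $f(s)$ is $\hat P(s)\big(1+4\theta(f(s)-\hat Pf)\big)\ge0$. Minimizing over $\theta$ preserves monotonicity. Adding a constant to $f$ leaves the variance unchanged.

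Parts (ii) and (iii) are trivial if $\sigma=0$, so let $\sigma>0$. Put $Y=f(s')-P_xf$, and let a bar denote the average over the batch of size $n$.

(ii) Bernstein's inequality says that, for either sign,
$$
\mathbb P\big(\pm\bar Y>\sigma\sqrt{2t/n}+Ht/n\big)\le e^{-t}.
$$
Also, $\mathbb Ee^{-Y^2/H^2}\le e^{-\sigma^2/(2H^2)}$, because $e^{-z}\le1-z/2$ on $[0,1]$. Hence the event
$$
\mathcal E_n=\Big\{|\bar Y|\le\sigma\sqrt{2\kappa/n}+H\kappa/n,\quad \overline{Y^2}\ge\sigma^2/2-H^2\kappa/n\Big\}
$$
fails with probability at most $3e^{-\kappa}$. Since $P_xf-G_{x,n}^\beta(f)\le H$, these failures contribute at most $3HKe^{-\kappa}\le H/K$ in total.

On $\mathcal E_n$ we have $\bar Y^2\le3H^2\kappa/n$. This follows from $\sigma\le H/2$ if $n\ge\kappa$, and from $|\bar Y|\le H$ otherwise. Thus $2\operatorname{Var}(\hat P_{x,n},f)\ge\sigma^2-8H^2\kappa/n$. Put $\omega=\beta/(\sigma\sqrt n)$ and substitute $z=\theta\sigma\sqrt n$ in (6). On $\mathcal E_n$, we obtain
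$$
P_xf-G_{x,n}^\beta(f)\le\frac\sigma{\sqrt n}(T-z_0),
$$
where
$$
T=\frac{\sqrt n}\sigma\Big(-\bar Y-\frac{H\kappa}n\Big),\qquad z_0=\inf_{z>0}\Big\{z+\frac{2\ln(e+z\omega)}z\Big\}\ge1.
$$
The square of the expression in braces is at least $4\ln(z\omega)+4/z^2\ge4\ln\omega$. Hence $e^{-z_0^2/2}\le\min\{1,\omega^{-2}\}$.

For every $t\ge0$, we have $\mathbb P(\mathcal E_n,\,T>t)\le e^{-t^2/2}$. Indeed, Bernstein's inequality gives this if $t^2/2\le\kappa$, and otherwise the event is empty. Therefore
$$
\frac\sigma{\sqrt n}\,\mathbb E\big[(T-z_0)_+\mathbf 1_{\mathcal E_n}\big]\le\frac\sigma{\sqrt n}\,e^{-z_0^2/2}\le\frac{\sigma^2}\beta\min\{\omega,1/\omega\}.
$$
Consecutive values of $\omega$ have ratio $\sqrt2$, so the sum over $n$ is at most $7\sigma^2/\beta$.

(iii) Put $y=\theta^2n\sigma^2$. Then $\mathbb E|\theta n\bar Y|\le\sqrt y$ and $\mathbb Ee^{\theta n\bar Y}\le e^y$. Since $z_+\le e^z$, we get $\mathbb E(\theta n\bar Y-2y)_+\le\min\{\sqrt y,e^{-y}\}$. The sum of these bounds over $n$ is at most $C$. ∎

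## IV. Analysis of Priced MOSS-VI

We first bound the errors of the value estimates in each direction. Both regret bounds then follow from one decomposition.

### A. Properties of the Value Estimates

The first lemma gives a lower envelope that holds in all episodes at once. Its proof absorbs a variance term into a quadratic potential, a device also used in [5].

**Lemma 4 (Underestimation).** Fix $\beta\in\mathcal B$ and $\delta\in[0,1]$. There is a random function $D_1\ge0$ such that $V_1^{k,\beta}\ge V_1^*-H\delta-D_1$ for every $k$. For every fixed state $s$,
$$
K\,\mathbb ED_1(s)\le28Kv/\beta+2M\chi(\delta)+2H^2.
$$

*Proof.* Let $D_{H+1}=0$. Working backwards, define for $x=(h,s,\pi_h^*(s))$
$$
f_{h+1}=V_{h+1}^*-D_{h+1},\qquad \xi_x=\max_n(\zeta_{x,n}-\delta)_++\max_n\big(P_xf_{h+1}-G_{x,n}^\beta(f_{h+1})\big)_+,
$$
$$
D_h(s)=\min\{V_h^*(s),\ P_xD_{h+1}+\xi_x\}.
$$
Both $D_h$ and $f_h=V_h^*-D_h$ take values in $[0,H]$.

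We show by backward induction that $V_h^{k,\beta}\ge f_h-(H+1-h)\delta$. If $n_x(k)=0$, then $V_h^{k,\beta}(s)=H$ and the inequality holds at $s$. Otherwise, the induction hypothesis and Lemma 3(i) give, for $n=n_x(k)$,
$$
\begin{aligned}
g_{x,n}+G_{x,n}^\beta(V_{h+1}^{k,\beta})&\ge r_x-\zeta_{x,n}+G_{x,n}^\beta(f_{h+1})-(H-h)\delta\\
&\ge V_h^*(s)-P_xD_{h+1}-\xi_x-(H+1-h)\delta.
\end{aligned}
$$
The last expression is at most $H$, so it is also a lower bound on $Q^{k,\beta}(x)$. Together with $Q^{k,\beta}(x)\ge0$, this completes the induction.

The function $D_{h+1}$ depends only on the batches at steps after $h$. Let $\mathbb E_h$ denote expectation given these batches. By Lemma 3(ii),
$$
\mathbb E_h\xi_x\le\frac{\chi(\delta)}{n_0}+\frac HK+\frac{14}\beta\big(\sigma_x^2+\operatorname{Var}(P_x,D_{h+1})\big).
$$
The function $\psi(z)=z+z^2/(2H)$ is increasing and 2-Lipschitz on $[0,H]$. Hence
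$$
\psi(D_h(s))\le\psi(P_xD_{h+1})+2\xi_x=P_x\psi(D_{h+1})-\frac{\operatorname{Var}(P_x,D_{h+1})}{2H}+2\xi_x.
$$
Since $\beta\ge64H$, the negative term absorbs the variance of $D_{h+1}$ in $2\mathbb E_h\xi_x$. Thus
$$
\mathbb E\psi(D_h(s))\le P_x\,\mathbb E\psi(D_{h+1})+\frac{28\sigma_x^2}\beta+\frac{2\chi(\delta)}{n_0}+\frac{2H}K.
$$
Unroll this inequality along $\pi^*$, and use $\psi(z)\ge z$ and $HK/n_0=M$. ∎

The estimate $V_{h+1}^k$ depends on the batches at step $h$ through the order in which later batches were completed. Following [3], we handle this dependence by counting the possible orders.

**Lemma 5 (Adaptively chosen value functions).** There are random variables $\Xi_{x,n}\ge0$ with $\mathbb E\sum_{x,n}\Xi_{x,n}\le CML\kappa$ and the following property. Whenever $x=(h,s,a)$ and $n_x(k)=n\ge1$, both $w=V_{h+1}^*$ and $w=V_{h+1}^k-V_{h+1}^*$ satisfy
$$
\begin{aligned}
(\hat P_{x,n}-P_x)w&\le\theta_0\operatorname{Var}(P_x,w)+\frac{\Xi_{x,n}}{\theta_0n},\\
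\operatorname{Var}(\hat P_{x,n},w)&\le2\operatorname{Var}(P_x,w)+\frac{4H^2\,\Xi_{x,n}}n.
\end{aligned} \tag{7}
$$

*Proof.* First fix $w\in[-H,H]^S$ and put $Y=w-P_xw$, so that $|Y|\le2H$. Consider the two variables
$$
\theta_0n\hat P_{x,n}Y-\theta_0^2nP_xY^2\qquad\text{and}\qquad \frac n{4H^2}\big(\hat P_{x,n}Y^2-2P_xY^2\big). \tag{8}
$$
The exponential of each has mean at most 1. For the first this follows from $e^z\le1+z+z^2$ on $[-1,1]$, and for the second from $e^z\le1+2z$ on $[0,1]$. Any common upper bound on the two variables can serve as $\Xi_{x,n}$ in (7).

Call a sequence of at most $ML$ triples a *schedule* if no triple appears in it more than $|\mathcal N|$ times. The $i$-th appearance of $x$ stands for the completion of its batch of size $2^{i-1}$. There are at most $(M+1)^{ML}$ schedules.

Fix a schedule $\tau$. Each prefix of $\tau$ determines the batch in use at every triple. For each prefix and each $\beta\in\mathcal B$, run (2) on these batches. Let $\mathcal W_{h+1}(\tau)$ consist of the resulting functions $V_{h+1}-V_{h+1}^*$, together with $V^*_{h+1}$. This family has at most $\Gamma=1+(ML+1)|\mathcal B|$ members. Since $\tau$ is fixed, the family depends only on batches at steps after $h$.

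For each batch $(x,n)$ listed in $\tau$, let $\Xi_{x,n}(\tau)$ be the maximum of zero and the variables (8) over $w\in\mathcal W_{h+1}(\tau)$. Set it to zero for all other batches. Given the batches at steps after $h$, the variables at step $h$ are independent, and $\mathbb E_he^{\Xi_{x,n}(\tau)}\le1+2\Gamma$. Integrating out step 1, then step 2, and so on, gives
$$
\mathbb E\exp\sum_{x,n}\Xi_{x,n}(\tau)\le(1+2\Gamma)^{ML}.
$$
By Jensen's inequality and $M\le K$,
$$
\mathbb E\max_\tau\sum_{x,n}\Xi_{x,n}(\tau)\le ML\ln\big((M+1)(1+2\Gamma)\big)\le CML\kappa.
$$
Finally, take $\Xi_{x,n}=\Xi_{x,n}(\tau)$ for the schedule that the run actually produces. ∎

For $n\ge1$, define
$$
b_{x,n}(\beta)=\min_{0<\theta\le\theta_0}\Big\{8\theta\sigma_x^2+\frac{2\ln(e+\theta\beta)}{\theta n}\Big\}.
$$
For a visit with $x=x_h^k$ and $n=n_x(k)\ge1$, put
$$
\bar d_h^k=6c_n+\zeta_{x,n}+\big((\hat P_{x,n}-P_x)V_{h+1}^*\big)_++b_{x,n}(\beta_k). \tag{9}
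$$
Set $\bar d_h^k=0$ if $n=0$. The only value function in (9) is $V^*$. The next lemma shows that all other errors affect only the additive term.

**Lemma 6 (Regret decomposition).** Let $I_k\in\{0,1\}$ be determined at the start of episode $k$, and put
$$
U=\mathbb E\sum_kI_k\,(V_1^*-V_1^k)(s_1^k),\qquad \bar Z=\mathbb E\sum_{k,h}I_k\,\bar d_h^k.
$$
Then
$$
\mathbb E\sum_kI_k\,(V_1^*-V_1^{\pi^k})(s_1^k)\le\tfrac32U+2\bar Z+CHML\kappa.
$$

*Proof.* Write $x=x_h^k$, $s=s_h^k$, $n=n_x(k)$ and $W=V^k-V^*$. Define
$$
d_h^k=\big(V_h^k(s)-r_x-P_xV_{h+1}^k\big)_+\le H,\qquad Z=\mathbb E\sum_{k,h}I_k\,d_h^k.
$$
The quantities $V^k$, $\pi^k$ and $I_k$ are fixed during episode $k$. Telescoping along the episode therefore shows that the left side of the claim is at most $U+Z$.

Suppose $n\ge1$. For $\theta\le\theta_0$, the second inequality in (7) gives
$$
\begin{aligned}
2\theta\operatorname{Var}(\hat P_{x,n},V_{h+1}^k)&\le4\theta\operatorname{Var}(\hat P_{x,n},V_{h+1}^*)+4\theta\operatorname{Var}(\hat P_{x,n},W_{h+1})\\
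&\le8\theta\sigma_x^2+8\theta_0\operatorname{Var}(P_x,W_{h+1})+H\,\Xi_{x,n}/n.
\end{aligned}
$$
The action is greedy, so $V_h^k(s)=Q^{k,\beta_k}(x)$. Insert the last bound into (2) and (6), and apply the first inequality in (7) to $W_{h+1}$. Since $9\theta_0=1/(8H)$ and $r_x+P_xV^k_{h+1}\ge0$, we obtain
$$
d_h^k\le\bar d_h^k+\frac{\operatorname{Var}(P_x,W_{h+1})}{8H}+\frac{H(73\,\Xi_{x,n}+2\kappa)}n.
$$
Visits with $n=0$ contribute at most $HM$. The counting facts and Lemma 5 now give
$$
Z\le\bar Z+\frac{\mathcal V}{8H}+CHML\kappa,\qquad \mathcal V:=\mathbb E\sum_{k,h}I_k\operatorname{Var}(P_x,W_{h+1}). \tag{10}
$$

To bound $\mathcal V$, let $F=W+H\in[0,2H]$. Since $V_h^*(s)\ge r_x+P_xV_{h+1}^*$, we have $F_h(s)-P_xF_{h+1}\le d_h^k$. Therefore
$$
\operatorname{Var}(P_x,W_{h+1})\le P_xF_{h+1}^2-F_h(s)^2+4Hd_h^k.
$$
In expectation over the episode, the first two terms telescope to $H^2-(H+W_1(s_1^k))^2\le-2HW_1(s_1^k)$. Hence $\mathcal V\le2HU+4HZ$. Substituting in (10) gives $Z\le2\bar Z+U/2+CHML\kappa$, which proves the lemma. ∎

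### B. Distribution-free Regret Bound

We can now prove the main result.

**Theorem 7.** Under Assumptions 1 and 2, for all $S,A,H$ and $K$, Priced MOSS-VI satisfies
$$
R_K\le C\Big(\sqrt{v\,SAHK}+uH(SA)^{1/q}K^{1/p}+H^2SA\,\Lambda\Big).
$$

**Remark 1.** The constant does not depend on $p$. Since $v\le2H\max_sV_1^*(s)$, the theorem also gives a logarithm-free leading term in terms of the optimal value.

*Proof.* Let $\beta_*$ be the smallest element of $\mathcal B$ that is at least $\sqrt{vK/M}$. It exists because $v\le H^2$, and it satisfies
$$
Kv\le M\beta_*^2,\qquad M\beta_*\le64HM+2\sqrt{vMK}. \tag{11}
$$
Let $\Phi=\mathbb E\sum_kM\beta_k/K$ be the expected total price. We apply Lemma 6 with $I_k=1$, and bound its terms in four steps.

**Step 1 (underestimation).** By (3),
$$
V_1^k(s_1^k)\ge V_1^{k,\beta_*}(s_1^k)+M(\beta_k-\beta_*)/K.
$$
The initial states do not depend on the batches. So Lemma 4, with $\beta=\beta_*$ and $\delta=0$, and (11) give
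$$
U\le29M\beta_*+2M\chi(0)+2H^2-\Phi.
$$

**Step 2 (estimation errors).** We sum the first three terms of (9) over all visits. With $y=n/n_0$, we have $n_0\phi(n)\le C\max\{1,y^{-3/2}\}$. Since $q\ge2$,
$$
c_n\le Cun_0^{-1/q}\max\{1,y^{-3/4}\}+\kappa/n.
$$
The total of $c_n$ over all visits is therefore at most
$$
Cun_0^{-1/q}\Big(HK+M\sum_{n\le n_0}2n\,y^{-3/4}\Big)+2ML\kappa\le CuMn_0^{1/p}+2ML\kappa.
$$
The expected total of $\zeta_{x,n}$ is at most $2M\chi(0)$. By Lemma 3(iii) with $\theta=1/\beta_*$, the expected total of the third term is at most $2Kv/\beta_*+CM\beta_*\le CM\beta_*$.

**Step 3 (bonuses).** Now put $y=n\sigma_x^2/\beta_*^2$ and $t=\beta/\beta_*$. In the definition of $b_{x,n}(\beta)$, choose $\theta=\min\{\theta_0,1/(\sigma_x\sqrt n)\}$.

If $\theta=\theta_0$, then $n\theta_0^2\sigma_x^2\le1$ and $\theta_0\beta\le2K$, so $n\,b_{x,n}(\beta)\le CH\kappa$. Otherwise, the bound $\ln(e+z)\le1+4z^{1/4}$ and Young's inequality give
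$$
n\,b_{x,n}(\beta)\le\beta_*\big(10y^{1/2}+8(ty)^{1/4}y^{1/8}\big)\le\beta_*\big(\tfrac12ty+10y^{1/2}+Cy^{1/6}\big).
$$
In both cases,
$$
b_{x,n}(\beta)\le\frac{\beta\sigma_x^2}{2\beta_*^2}+\frac{C\sigma_x^2}{\beta_*}+\frac{C\beta_*}n\,y^{1/6}\,\mathbf 1\{y\le1\}+\frac{CH\kappa}n. \tag{12}
$$
At the start of episode $k$, the budget $\beta_k$ is known, and the conditional expectation of $\sum_h\sigma^2_{x_h^k}$ is at most $v$. By (11), the first two terms of (12) therefore contribute at most $\Phi/2+CM\beta_*$. The third contributes at most $C\beta_*$ per triple, because $y$ runs over a geometric grid. The fourth contributes at most $CHML\kappa$.

**Step 4 (conclusion).** Steps 2 and 3, with Lemma 2, give
$$
\bar Z\le\Phi/2+C\big(M\beta_*+uMn_0^{1/p}+HML\kappa\big).
$$
In Lemma 6, the price thus appears with coefficient $-\tfrac32+1<0$ and can be dropped. Hence
$$
R_K\le C\big(M\beta_*+uMn_0^{1/p}+HML\kappa\big).
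$$
The theorem follows from (11), $Mn_0^{1/p}=H(SA)^{1/q}K^{1/p}$ and $L\kappa\le C\Lambda$. ∎

**Corollary 8.** Let $S\ge3$, $A\ge2$ and $H\ge4$. Up to universal constants, the minimax regret under Assumptions 1 and 2 is
$$
\min\Big\{HK,\ \sqrt{H^3SAK}+uH(SA)^{1/q}K^{1/p}\Big\}
$$
whenever $K\le M$ or $K\ge M\ln^4(eM)$. If $u^q\ge H\ln^4(eM)$, this holds for every $K$. In all other cases, it holds up to a factor $C\ln(eM)$.

*Proof.* The lower bound is Theorem 1 with $\bar v=H^2$. If $K\le M$ or $K\le SAu^q$, the displayed expression equals $HK$, which is a trivial upper bound.

If $K\ge M\ln^4(eM)$, then $\ln(2K)\le C(K/M)^{1/4}$. Hence $HM\Lambda\le CH\sqrt{MK}$, and Theorem 7 gives the upper bound. When $u^q\ge H\ln^4(eM)$, these cases cover every $K$.

In the remaining range, $\min\{HK,HM\Lambda\}\le H\sqrt{MK\Lambda}$ and $\sqrt\Lambda\le C\ln(eM)$. ∎

### C. Distribution-dependent Regret Upper Bound

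The worst-case guarantee does not come at the cost of polynomial regret on a fixed MDP. Let $\Delta$ be the smallest positive value of $V_1^*(s)-V_1^\pi(s)$ over states $s$ and deterministic Markov policies $\pi$. If there is no positive value, the regret is zero.

**Theorem 9.** Under Assumptions 1 and 2, Priced MOSS-VI satisfies
$$
R_K\le C_p\,SAH\,\Lambda\,\Big[H+\frac v\Delta+u^q\Big(\frac H\Delta\Big)^{q-1}\Big].
$$

*Proof.* Let $I_k$ indicate that $\pi^k$ is suboptimal from $s_1^k$. Then the left side in Lemma 6 is $R_K$, and $\mathbb E\sum_kI_k\le R_K/\Delta$. Put
$$
\alpha=\tfrac1{80},\qquad \delta=\alpha\Delta/H,\qquad \theta=\min\{\theta_0,\alpha\Delta/v\},\qquad \rho=1+u^q\delta^{1-q},
$$
with $\theta=\theta_0$ if $v=0$. Let $\bar\beta$ be the smallest element of $\mathcal B$ that is at least $\alpha\Delta K/M$. Then $M\bar\beta/K\le64HM/K+2\alpha\Delta$.

By (3) and Lemma 4 at $\bar\beta$,
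$$
(V_1^*-V_1^k)(s_1^k)\le D_1(s_1^k)+H\delta+M\bar\beta/K.
$$
Multiplying by $I_k$, summing and taking expectations gives
$$
U\le3\alpha R_K+C\big(Mv/\Delta+M\chi(\delta)+HM\big).
$$

Next, $z\le\delta+z^q\delta^{1-q}$ for all $z\ge0$, so $c_n\le\delta+\rho\kappa/n$. We also have
$$
\zeta_{x,n}\le\delta+(\zeta_{x,n}-\delta)_+,\qquad b_{x,n}(\beta_k)\le8\theta\sigma_x^2+\frac{C\kappa}{\theta n}.
$$
These bounds, Lemma 3(iii) and the counting facts give
$$
\bar Z\le(7H\delta+10\theta v)\frac{R_K}\Delta+2M\chi(\delta)+C\Big(\rho+\frac1\theta\Big)ML\kappa.
$$
The first term is at most $17\alpha R_K$. In Lemma 6, the total coefficient of $R_K$ on the right is then $38.5\alpha<1/2$. Rearranging, and using $\chi(\delta)\le C_p\rho$ and $1/\theta\le C(H+v/\Delta)$, completes the proof. ∎

## V. Conclusions and Future Direction

Priced MOSS-VI attains the minimax expected regret of episodic MDPs up to a universal constant after a burn-in of only $SAH\ln^4(eSAH)$ episodes. Its bound has the optimal dependence on an unknown variance and on heavy-tailed reward noise, and logarithms appear only in the additive term.

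The factor $\Lambda$ in that term comes from the number of schedules in Lemma 5 and from summing bonuses of order $1/n$. Removing it would determine the minimax regret up to a constant for every $K$. We do not know whether this is possible.

## References

[1] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko, "Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited," in *ALT*, 2021.

[2] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," in *ICML*, 2017.

[3] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, "Settling the sample complexity of online reinforcement learning," arXiv:2307.13586.

[4] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[5] H. Lee and M. Oh, "Minimax optimal reinforcement learning with quasi-optimism," in *ICLR*, 2025.

[6] G. Zamir, V. Boone, M. Zurek, and Y. Chen, "Closing the log gap: Minimax-optimal regret for episodic RL," arXiv:2610.40165.

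[7] Y. Chen, "Horizon-free tabular reinforcement learning is harder than contextual bandits," arXiv:2612.21737.

[8] A. Zanette and E. Brunskill, "Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds," in *ICML*, 2019.

[9] R. Zhou, Z. Zhang, and S. S. Du, "Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments," in *ICML*, 2023.

[10] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[11] L. Wei and V. Srivastava, "Minimax policy for heavy-tailed bandits," arXiv:2007.10493.

[12] V. Zhuang and Y. Sui, "No-regret reinforcement learning with heavy-tailed rewards," in *AISTATS*, 2021.

[13] J. Huang, H. Zhong, L. Wang, and L. F. Yang, "Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds," arXiv:2306.06836.

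[14] Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang, "Best-of-both-worlds for heavy-tailed Markov decision processes," arXiv:2602.01295.

[15] Z. Zhang, X. Ji, and S. S. Du, "Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon," in *COLT*, 2021.

[16] P. L. Bartlett and A. Tewari, "REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs," in *UAI*, 2009.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, 2002.
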